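\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide,booktabs}
\usepackage[section]{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Ot}{\widetilde O}
\newcommand{\mnmz}{\operatorname*{minimize}}

\title{Near-optimal worst-case oracle complexity of convex distributionally robust optimization with arbitrary ambiguity sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

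\begin{document}
\maketitle

\begin{abstract}
We minimize the worst-case expectation of $n$ convex $1$-Lipschitz losses on a convex set of Euclidean diameter one. The ambiguity set is an arbitrary closed convex subset of the canonical simplex, accessed through Kullback--Leibler projections. We give a randomized method which reaches accuracy $\delta$ with probability at least $\frac23$. Up to logarithmic factors and in expectation, it uses $n\delta^{-2/3}+\delta^{-2}$ evaluations of a single loss and its subgradient, and $\delta^{-1}$ projections. This number of evaluations was known for divergence balls and for polytopes with few vertices, while the bound for general sets was $n\delta^{-2}$. In high dimension, our number of evaluations is optimal up to logarithmic factors for the whole simplex and for Wasserstein balls of a fixed radius in a bounded metric. If the likelihood ratios between admissible distributions are bounded by a constant, it drops to $n+\delta^{-2}$, which is again nearly optimal for that class.
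\end{abstract}

\section{Introduction}

Hedging against an unknown distribution is a standard task in stochastic programming \cite{DY}, energy planning \cite{PMK} and machine learning \cite{LCDS,ND}. Given convex losses $f_1,\dots,f_n$, one for each scenario, and a set $\Pcal$ of admissible distributions, the task reads
\begin{equation}\label{eq:intro}
\mnmz_{x\in X}\quad \max_{p\in\Pcal}\ \sum_{i=1}^n p_if_i(x).
\end{equation}
Adam and M\'acha \cite{AM} viewed the inner maximization as a projection onto the canonical simplex with an additional linear inequality. For balls in five $\phi$-divergences and three norms, they solved it with almost linear observed complexity. Once this step is cheap, the cost of \eqref{eq:intro} lies in producing its input. Every $f_i(x)$ may require a simulation or a second-stage linear program, and the worst case depends on all $n$ of them. The subgradient method therefore spends $O(n\delta^{-2})$ scenario evaluations to reach accuracy $\delta$. Without ambiguity, $O(\delta^{-2})$ evaluations suffice.

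This gap was narrowed for special sets $\Pcal$. For the whole simplex, Carmon, Jambulapati, Jin and Sidford \cite{CJJS} proved the lower bound $\Omega(n\delta^{-2/3})$, and Asi et al.\ \cite{ACJJS} refined their method to reach $\Ot(n\delta^{-2/3}+\delta^{-2})$. Levy et al.\ \cite{LCDS} obtained bounds independent of $n$ for the conditional value at risk and for $\chi^2$ balls. The closest work is by Carmon and Hausler \cite{CH}. They proved the bound $\Ot(n\delta^{-2/3}+\delta^{-2})$ for $\phi$-divergence balls around the uniform distribution, and for convex hulls of $M$ given distributions. In the second case the bound carries a factor $\log^{11/3}M$, and a polytope described by inequalities may have $\log M$ of order $n$.

Much less is known for general sets. If the losses are smooth or have a tractable conjugate structure, then $\Ot(\delta^{-1})$ passes through the scenarios suffice \cite{LZ,Nes}, and smooth strongly convex--concave problems admit linear convergence \cite{MDH}. For losses given by a first-order oracle, the best bound we know of is of order $n\delta^{-2}$, see \cite[Table 1 and Appendix A.1]{CH}. The reason is that fast methods must estimate the worst-case weight of a scenario without evaluating the others. For a divergence ball, this weight is determined by one loss and two multipliers. Moment conditions, marginal constraints, transport distances or nested sets on a scenario tree couple the weights in a much more complicated way.

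In this paper, we show that no structure of $\Pcal$ is needed: $\Ot(n\delta^{-2/3}+\delta^{-2})$ evaluations suffice for every closed convex $\Pcal$. Our method does not estimate individual weights. It keeps the expected loss under the current distribution, which can be sampled, and replaces the losses by affine minorants only in the term describing the change of the distribution. This model goes back to Robinson's linearly constrained Lagrangian method for smooth nonlinear programs \cite{Rob}. The new ingredients are a choice of minorants suitable for nonsmooth losses and Lemma \ref{lemma:key}. They imply that on a small ball, each solution of the model reduces the dual error by a constant factor, regardless of $\Pcal$ and of any condition number. The remaining tools are known: acceleration with a ball oracle \cite{ball}, its damped form \cite{CHJJS,game}, multilevel bias reduction \cite{ACJJS}, dual averaging \cite{Xiao} and gradient sliding \cite{Lan}. We prove the versions which we use.

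Section \ref{sec:problem} fixes the problem and its relation to projections. Section \ref{sec:results} states the upper and lower bounds. Section \ref{sec:method} describes the method. The proofs are collected in the Appendix. The paper is theoretical and reports no experiments.

\section{Distributionally robust optimization with a general ambiguity set}\label{sec:problem}

We allow a penalty $\alpha$ on the distribution since it costs nothing in the proofs. With $f=(f_1,\dots,f_n)$, we consider
\begin{equation}\label{eq:dro}\tag{DRO}
\mnmz_{x\in X}\quad F(x):=\max_{p\in\Pcal}\ \big\{p^\top f(x)-\alpha(p)\big\}.
\end{equation}
Problem \eqref{eq:intro} is the case $\alpha=0$.

\subsection{Connection to projections}

Denote the Kullback--Leibler divergence and the Hellinger distance by
$$
\KL(p,q)=\sum_{i=1}^n p_i\log\frac{p_i}{q_i},\qquad H(p,q)=\sum_{i=1}^n(\sqrt{p_i}-\sqrt{q_i})^2 .
$$
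For a reference distribution $q$ and a parameter $\gamma>0$, define
$$
\psi(p)=\alpha(p)+\gamma\KL(p,q),\qquad h(c)=\max_{p\in\Pcal}\ \{c^\top p-\psi(p)\},
$$
and let $\pi(c)$ be the unique maximizer. If $\alpha=0$, then $\pi(c)$ is the Kullback--Leibler projection onto $\Pcal$ of the distribution proportional to $q_i\exp(c_i/\gamma)$. For a polyhedral $\Pcal$, this is a projection onto the canonical simplex with additional linear inequalities. We call the computation of $\pi(c)$ and $h(c)$ a \emph{projection}. The method has no other access to $\Pcal$ and $\alpha$.

\subsection{Notation and assumptions}

\begin{assumption}\label{ass}
We have $n\ge2$, $\delta\in(0,\frac12]$ and the following.
\begin{enumerate}\itemsep0pt
\item[(A1)] The set $X\subset\R^d$ is closed and convex with Euclidean diameter at most $1$. A point $x_0\in X$ is known.
\item[(A2)] Each $f_i$ is convex on $X$. An \emph{evaluation} takes $i$ and $x\in X$ and returns $f_i(x)$ and a subgradient $g_i(x)$ with $\norm{g_i(x)}\le1$.
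\item[(A3)] The set $\Pcal$ is a nonempty closed convex subset of the canonical simplex, and $\alpha$ is convex and continuous on $\Pcal$.
\item[(A4)] We know a distribution $q$ and a number $R\ge\delta$ with $\KL(p,q)\le R$ for all $p\in\Pcal$.
\end{enumerate}
\end{assumption}

Assumption (A4) is no restriction, because the uniform $q$ and $R=\log n$ always satisfy it. Other diameters and Lipschitz constants are handled by dividing $\delta$ by their product.

A method \emph{solves} \eqref{eq:dro} if it returns $x\in X$ such that $F(x)\le\min_XF+\delta$ with probability at least $\frac23$. All counts of evaluations and projections are expectations. Unless stated otherwise, $\Ot$ hides a fixed power of $\log((1+R)/\delta)$. Throughout, we set
$$
\gamma=\frac{\delta}{2R},\qquad \Phi(x)=h(f(x)).
$$
The function $\Phi$ is convex and $1$-Lipschitz, and $F-\frac\delta2\le\Phi\le F$.

\section{Number of scenario evaluations}\label{sec:results}

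\subsection{Arbitrary ambiguity sets}

The main result bounds the number of passes through the scenarios by the Kullback--Leibler radius of $\Pcal$ alone.

\begin{theorem}[Upper bound]\label{thm:main}
Let Assumption \ref{ass} hold. Then Algorithm \ref{alg:outer} solves \eqref{eq:dro} with
$$
\Ot\Big(n\Big(\frac R\delta\Big)^{2/3}+\frac1{\delta^2}\Big)\ \text{evaluations}\qquad\text{and}\qquad
\Ot\Big(\Big(\frac R\delta\Big)^{2/3}+\frac{\sqrt R}{\delta}\Big)\ \text{projections}.
$$
In particular, up to powers of $\log(n/\delta)$, every $\Pcal$ can be handled with $n\delta^{-2/3}+\delta^{-2}$ evaluations and $\delta^{-1}$ projections.
\end{theorem}

The chain construction of \cite{CJJS} for the whole simplex carries over to every set in which many scenarios can receive a substantial weight.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\Pcal$ satisfy (A3), let $\alpha=0$, and assume that $\max_{p\in\Pcal}p_i\ge\beta$ for $m\ge1$ indices $i$. Let $\delta\le c\beta$ and let $X$ be a ball of diameter $1$ in a sufficiently high dimension. Then every randomized method which solves \eqref{eq:dro} for all losses satisfying (A2) needs, on some instance, at least
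$$
c\Big(m\Big(\frac\beta\delta\Big)^{2/3}+\frac1{\delta^2}\Big)
$$
evaluations. This holds even if the method knows $\Pcal$ completely.
\end{theorem}

Thus, up to logarithmic factors, the whole simplex is the hardest ambiguity set. Particular sets may be easier, as the conditional value at risk shows \cite{LCDS}.

\subsection{Balls in $\phi$-divergences, norms and the Wasserstein distance}

The $\phi$-divergences treated in \cite{AM} are $\KL(p,\hat q)$, the Burg entropy $\KL(\hat q,p)$, the Hellinger distance $H(p,\hat q)$, the $\chi^2$-distance $\sum(p_i-\hat q_i)^2/p_i$ and the modified $\chi^2$-distance $\sum(p_i-\hat q_i)^2/\hat q_i$.

\begin{corollary}\label{cor}
Consider a ball of radius $\varepsilon\in(0,1]$ around any distribution $\hat q$ with positive components, and let $\alpha=0$.
\begin{enumerate}\itemsep0pt
\item[(a)] Let the distance be one of the five $\phi$-divergences or the $l_1$ norm, and let $\Pcal$ be any nonempty closed convex subset of the ball. Under (A1) and (A2), $n+n(\varepsilon/\delta)^{2/3}+\delta^{-2}$ evaluations suffice, up to powers of $\log(n/(\varepsilon\delta))$.
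\item[(b)] Let $\Pcal$ be the whole ball. Theorem \ref{thm:lower} applies with $m=n$ and $\beta=\varepsilon/2$ for the Burg entropy, the Hellinger and $\chi^2$-distances, the $l_1$, $l_2$ and $l_\infty$ norms, and the $1$-Wasserstein distance of any metric bounded by $1$. For the Kullback--Leibler divergence, it applies with $m=n$ and $\beta=\varepsilon/\log(e/\min_i\hat q_i)$.
\end{enumerate}
\end{corollary}

For the Burg, Hellinger, $\chi^2$ and $l_1$ balls with $\delta\le c\varepsilon/2$, the two parts agree in $n$, $\varepsilon$ and $\delta$ up to logarithmic factors. For the Wasserstein, $l_2$ and $l_\infty$ balls of a fixed radius, part (b) agrees with Theorem \ref{thm:main} in $n$ and $\delta$.

\subsection{Simplex with bounds and additional constraints}

The next result covers sets with bounds $l_i\le p_i\le u_i$, where $u_i\le\kappa l_i$, and arbitrary further convex constraints.

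\begin{theorem}[Bounded likelihood ratios]\label{thm:ratio}
Let $\kappa\ge2$ be an integer.
\begin{enumerate}\itemsep0pt
\item[(a)] Let (A1)--(A3) hold and let $p_i\le\kappa p_i'$ for all $p,p'\in\Pcal$ and all $i$. Take any $q\in\Pcal$ and $R=\log\kappa$. Then \eqref{eq:dro} can be solved with $\kappa^2n+\kappa^4\delta^{-2}$ evaluations and $\kappa^2\delta^{-1}$ projections, up to powers of $\log(\kappa/\delta)$.
\item[(b)] For every sufficiently large even $n$, there is a polytope $\Pcal$ with this property for $\kappa=2$ on which every randomized method needs $\Omega(n)$ evaluations, already for $d=1$, $\alpha=0$ and $\delta\le\frac1{50}$.
\end{enumerate}
\end{theorem}

Since $\Omega(\delta^{-2})$ evaluations are needed in high dimension for any $\Pcal$, the worst-case complexity for a fixed $\kappa$ is $n+\delta^{-2}$ up to logarithmic factors. Part (b) also shows that the $n$-independent bounds of \cite{LCDS} do not survive additional linear inequalities.

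\section{Numerical method}\label{sec:method}

\subsection{The local problem and its model}

Fix a compact convex set $B\subset X$, a point $y\in B$ and $\lambda>0$, and write $\rho(x)=\frac\lambda2\norm{x-y}^2$. The local problem is to minimize $U:=\Phi+\rho$ over $B$. Its saddle function and its dual function are
$$
S(x,p)=p^\top f(x)-\psi(p)+\rho(x),\qquad D(p)=\min_{x\in B}S(x,p).
$$
For $z\in B$, define the cut $\cut_{i,z}(x)=f_i(z)+g_i(z)^\top(x-z)$. A \emph{cut model} is a vector $\ell=(\ell_1,\dots,\ell_n)$ in which every $\ell_i$ is a convex combination of such cuts of $f_i$. Its residual $e=f-\ell$ satisfies
\begin{equation}\label{eq:residual}
0\le e_i(x)\le2\diam B\qquad\text{for all }x\in B.
\end{equation}
Given a cut model and a current distribution $\bar p\in\Pcal$, we replace $S$ by
$$
\tilde S(x,p)=\bar p^\top f(x)+(p-\bar p)^\top\ell(x)-\psi(p)+\rho(x),
$$
and we put $\tilde U(x)=\max_{p\in\Pcal}\tilde S(x,p)$ and $\tilde D(p)=\min_{x\in B}\tilde S(x,p)$. The function $\tilde S$ is convex--concave. The true losses enter it only through the fixed average $\bar p^\top f$, so it can be handled by sampling.

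The quality of the cut model, and of an approximate saddle point $(x_+,p_+)\in B\times\Pcal$, is measured by
$$
E_1=\min_B\,(\bar p^\top f+\rho)-\min_B\,(\bar p^\top\ell+\rho)\ge0,\qquad E_2=\tilde U(x_+)-\tilde D(p_+)\ge0 .
$$
Note that $E_1$ compares two optimal values only. The cut model need not approximate any individual loss well.

\begin{proposition}\label{prop:routines}
Let $\eta\in(0,1)$, $\Lambda=\log(e/\eta)$, $J=\lceil38/(\lambda\eta)\rceil$ and $a=\min\{\frac12,\sqrt{\lambda\gamma/2}\}$.
\begin{enumerate}\itemsep0pt
\item[(a)] Given $\bar p$, a cut model with $\EE E_1\le\eta$ can be computed with $n+2J$ evaluations.
\item[(b)] Given $\bar p$ and $\ell$, a pair with $\EE E_2\le\eta$ can be computed with $O(\Lambda(J+1/a))$ evaluations and $O(\Lambda/a)$ projections.
\end{enumerate}
\end{proposition}

\subsection{Contraction}

The error of the model is $S(x,p)-\tilde S(x,p)=(p-\bar p)^\top e(x)$. We control it by the following condition, in which $\kappa\ge2$ is an integer:
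\begin{equation}\label{eq:cond}
|(p-\bar p)^\top e|\le(\kappa-1)\,\bar p^\top e+\frac\gamma4H(p,\bar p)\qquad\text{for all }p,\bar p\in\Pcal\text{ and }e\in[0,2\diam B]^n .
\end{equation}
It clearly holds for every $B$ under the assumption of Theorem \ref{thm:ratio}(a). For an arbitrary $\Pcal$, put $s_i=|\sqrt{p_i}-\sqrt{\bar p_i}|$. Then $|p_i-\bar p_i|\le s_i(s_i+2\sqrt{\bar p_i})\le\bar p_i+2s_i^2$, and hence
\begin{equation}\label{eq:small}
\diam B\le\frac\gamma{16}\quad\Longrightarrow\quad\eqref{eq:cond}\text{ holds with }\kappa=2 .
\end{equation}
The second term in \eqref{eq:cond} is paid for by the entropy in $\psi$. The first term may be large. However, when $E_1$ is small, it is large only at points $x$ which are poor for $\bar p$. Keeping a part of $\bar p$ in the next distribution cancels it. This gives the key estimate.

\begin{lemma}\label{lemma:key}
Assume \eqref{eq:cond} and put $p_{\rm new}=\bar p+\frac1\kappa(p_+-\bar p)$. Then
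$$
U(x_+)-D(\bar p)\le2\kappa^2\big(D(p_{\rm new})-D(\bar p)+E_1+E_2\big).
$$
\end{lemma}

In words, up to the errors $E_1$ and $E_2$, one step increases the dual value by a fixed fraction of the duality gap. Algorithm \ref{alg:local} repeats this step.

\begin{algorithm}[H]
\caption{For minimizing $U$ over $B$, with parameters $\kappa$ and $\eta$}\label{alg:local}
\begin{algorithmic}[1]
\State $\bar p\gets\pi(f(y))$, $C\gets2\kappa^2$
\For{$\lceil C\log(1/\eta)\rceil+C$ rounds}
\State Compute $\ell$ and then $(x_+,p_+)$ by Proposition \ref{prop:routines}
\State $\bar p\gets\bar p+\frac1\kappa(p_+-\bar p)$
\EndFor
\State \textbf{return} the mean of the last $C$ points $x_+$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:local}
Under \eqref{eq:cond}, the output $x$ of Algorithm \ref{alg:local} satisfies $\EE U(x)\le\min_BU+10\kappa^2\eta$. The algorithm uses $O(\kappa^2\Lambda n+\kappa^2\Lambda^2(J+1/a))$ evaluations and $O(\kappa^2\Lambda^2/a)$ projections.
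\end{proposition}

\subsection{Outer iterations}

Algorithm \ref{alg:outer} is a form of ball acceleration. It reduces the minimization of $\Phi$ to $\Ot(\gamma^{-2/3})$ local problems on sets of diameter at most $\gamma/16$.

\begin{algorithm}[H]
\caption{For solving \eqref{eq:dro}}\label{alg:outer}
\begin{algorithmic}[1]
\State $\tau\gets(\gamma/32)^{2/3}$, $K\gets\lceil\log_2(2/\delta)\rceil$, $M\gets\lceil\log_2(1/\tau)\rceil$, $\zeta\gets\frac1{400(M+1)}$
\State $w\gets x_0$, $z\gets x_0$
\For{$A=2^{-1},2^{-2},\dots,2^{-K}$}
\For{$\lceil18K/\tau\rceil$ iterations}
\State Write $x(u)=(1-\tau)w+\tau u$
\State $y\gets x(z)$, $B\gets\{x(u)\mid u\in X,\ \norm{u-z}\le\sqrt\tau\}$, $\lambda\gets2A/\tau^2$
\State Let ${\rm Sol}(j)$ run Algorithm \ref{alg:local} afresh with $\kappa=2$ and $\eta=2^{-j}\zeta\tau A/40$,
\Statex \hspace{5em}and return the $u$ for which the output equals $x(u)$
\State $u_0\gets{\rm Sol}(0)$, $\tilde u\gets u_0$
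\For{$j=1,\dots,M$, each independently with probability $2^{-j}$}
\State $\tilde u\gets\tilde u+2^j\big({\rm Sol}(j)-{\rm Sol}(j-1)\big)$
\EndFor
\State $z\gets$ the Euclidean projection of $\tilde u$ onto $X$
\State $w\gets$ whichever of $w$ and $x(u_0)$ has the smaller value of $\Phi$
\EndFor
\EndFor
\State \textbf{return} $w$
\end{algorithmic}
\end{algorithm}

\subsection{Complexity}

Table \ref{table} compares the numbers of evaluations. Besides the oracle calls, our method performs $O(nd)$ arithmetic operations per projection. Per evaluation, it performs $O(d)$ operations, draws at most one random index and makes $O(1)$ Euclidean projections onto the intersection of $X$ with a ball. Apart from the oracles and the Euclidean projections, the work is therefore $nd\delta^{-1}+d\delta^{-2}$ up to logarithmic factors. The corresponding work of the subgradient method is $nd\delta^{-2}$.

\begin{table}[!ht]
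\centering
\caption{Evaluations for convex Lipschitz losses, without logarithmic factors. Lower bounds refer to the worst set in the class and to high dimension. Their term $\delta^{-2}$ is classical \cite{NY}.}
\label{table}
\begin{tabular}{@{}lll@{}}\toprule
Ambiguity set & Upper bound & Lower bound\\\midrule
Whole simplex \cite{ACJJS,CJJS} & $n\delta^{-2/3}+\delta^{-2}$ & $n\delta^{-2/3}+\delta^{-2}$\\
$\phi$-divergence ball, uniform centre \cite{CH} & $n\delta^{-2/3}+\delta^{-2}$ & $n\delta^{-2/3}+\delta^{-2}$\\
Arbitrary, subgradient method & $n\delta^{-2}$ & \\\midrule
Arbitrary, Theorems \ref{thm:main} and \ref{thm:lower} & $n\delta^{-2/3}+\delta^{-2}$ & $n\delta^{-2/3}+\delta^{-2}$\\
Constant likelihood ratio bound, Theorem \ref{thm:ratio} & $n+\delta^{-2}$ & $n+\delta^{-2}$\\\bottomrule
\end{tabular}
\end{table}

\appendix

\section{Proofs of the upper bounds}

We use the standard inequalities $\KL\ge H$ and $\KL(p,p')\ge\frac12\norm{p-p'}_1^2$, and also $H(p,p')\le2H(p,p'')+2H(p',p'')$. For an affine function $m$, we write $\val(m)=\min_B(m+\rho)$. This minimum is attained at the Euclidean projection of $y-\nabla m/\lambda$ onto $B$.

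\subsection{Contraction for Lemma \ref{lemma:key} and Proposition \ref{prop:local}}

\begin{lemma}\label{lemma:entropy}
For all $c,c'\in\R^n$ and $p\in\Pcal$ we have
\begin{align}
c^\top p-\psi(p)&\le h(c)-\gamma H(p,\pi(c)),\label{eq:growth}\\
h(c')&\le h(c)+\pi(c)^\top(c'-c)+\tfrac1{2\gamma}\norm{c'-c}_\infty^2.\label{eq:smooth}
\end{align}
\end{lemma}

\begin{proof}
Put $V(p)=c^\top p-\psi(p)$, $p^\circ=\pi(c)$ and $p_t=(1-t)p^\circ+tp$ for $t\in(0,1)$. The identity
$$
\KL(p_t,q)=(1-t)\big(\KL(p^\circ,q)-\KL(p^\circ,p_t)\big)+t\big(\KL(p,q)-\KL(p,p_t)\big)
$$
and the convexity of $\alpha$ give $V(p^\circ)\ge V(p_t)\ge(1-t)V(p^\circ)+tV(p)+\gamma t\KL(p,p_t)$. Hence $V(p)\le h(c)-\gamma\KL(p,p_t)$. Bounding $\KL$ from below and letting $t\downarrow0$ yields both \eqref{eq:growth} and $V(p)\le h(c)-\frac\gamma2\norm{p-p^\circ}_1^2$. Add $(c'-c)^\top p$ to the latter inequality and maximize over $p$ to get \eqref{eq:smooth}.
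\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:key}]
Write $\bar D=D(\bar p)$. By the definition of $E_1$, every $x\in B$ satisfies
$$
\bar p^\top e(x)=(\bar p^\top f+\rho)(x)-(\bar p^\top\ell+\rho)(x)\le S(x,\bar p)-\bar D+E_1 .
$$
Together with \eqref{eq:residual} and \eqref{eq:cond}, this gives for all $x\in B$ and $p\in\Pcal$
\begin{equation}\label{eq:error}
|S(x,p)-\tilde S(x,p)|\le(\kappa-1)\big(S(x,\bar p)-\bar D+E_1\big)+\tfrac\gamma4H(p,\bar p).
\end{equation}
Put $p^\circ=\pi(\ell(x_+))$ and $\Gamma=\tilde U(x_+)-\bar D$. By \eqref{eq:growth},
\begin{equation}\label{eq:top}
\tilde S(x_+,p)\le\bar D+\Gamma-\gamma H(p,p^\circ)\qquad\text{for all }p\in\Pcal .
\end{equation}

\emph{The duality gap is bounded by $\Gamma$.} Since $S(\cdot,\bar p)=\tilde S(\cdot,\bar p)$, inequalities \eqref{eq:error} and \eqref{eq:top} imply
$$
S(x_+,p)\le\bar D+\Gamma-\gamma H(p,p^\circ)+(\kappa-1)\big(\Gamma-\gamma H(\bar p,p^\circ)+E_1\big)+\tfrac\gamma2H(p,p^\circ)+\tfrac\gamma2H(\bar p,p^\circ).
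$$
The terms with $H$ have a nonpositive sum. Maximizing over $p$, we obtain
\begin{equation}\label{eq:first}
U(x_+)-\bar D\le\kappa\Gamma+(\kappa-1)E_1 .
\end{equation}

\emph{The dual progress bounds $\Gamma$.} We have $\tilde S(x_+,\bar p)\ge\bar D$ and $\tilde S(x_+,p_+)\ge\tilde D(p_+)=\bar D+\Gamma-E_2$. Thus \eqref{eq:top} gives $\gamma H(\bar p,p^\circ)\le\Gamma$ and $\gamma H(p_+,p^\circ)\le E_2$, and so $\frac\gamma4H(p_+,\bar p)\le\frac12(\Gamma+E_2)$. For any $x\in B$, the concavity of $S(x,\cdot)$ and \eqref{eq:error} yield
$$
\begin{aligned}
\kappa S(x,p_{\rm new})&\ge(\kappa-1)S(x,\bar p)+S(x,p_+)\\
&\ge\tilde S(x,p_+)+(\kappa-1)(\bar D-E_1)-\tfrac12(\Gamma+E_2)\\
&\ge\kappa\bar D+\tfrac12\Gamma-(\kappa-1)E_1-\tfrac32E_2 .
\end{aligned}
$$
Minimizing over $x$, we get $\Gamma\le2\kappa(D(p_{\rm new})-\bar D)+2(\kappa-1)E_1+3E_2$. Insert this into \eqref{eq:first} and use $(2\kappa+1)(\kappa-1)\le2\kappa^2$ and $3\kappa\le2\kappa^2$.
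\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:local}]
Let $U^*=\min_BU$ and let $G_t=U^*-D(\bar p)$ after $t$ rounds. Weak duality gives $G_t\ge0$. The initial $\bar p$ satisfies $D(\bar p)\ge\Phi(y)-\diam B$, and $U^*\le\Phi(y)$. Hence $G_0\le1$. By Lemma \ref{lemma:key} and Proposition \ref{prop:routines}, the point $x_+$ of round $t+1$ satisfies
\begin{equation}\label{eq:round}
\EE[U(x_+)-U^*]+\EE G_t\le C(\EE G_t-\EE G_{t+1}+2\eta).
\end{equation}
In particular, $\EE G_{t+1}\le(1-1/C)\EE G_t+2\eta$. After $t_0=\lceil C\log(1/\eta)\rceil$ rounds we thus have $\EE G_{t_0}\le\eta+2C\eta$. Average \eqref{eq:round} over the remaining $C$ rounds. By the convexity of $U$,
$$
\EE U(x)-U^*\le\EE G_{t_0}+2C\eta\le5C\eta=10\kappa^2\eta .
$$
There are $O(\kappa^2\Lambda)$ rounds, which gives the counts.
\end{proof}

\subsection{Sampling routines for Proposition \ref{prop:routines}}

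Write $\bar f=\bar p^\top f$. Both parts use the following routine ${\rm Avg}(m,\theta,J)$, where $m$ is affine and $\theta\in(0,1]$. Start with $\hat m_0=0$, and let $z_{j+1}$ always denote the minimizer of $m+\theta\hat m_j+\rho$ on $B$. For $j=1,\dots,J$, draw $i_j$ from $\bar p$ and set
$$
\hat m_j=(1-b_j)\hat m_{j-1}+b_j\cut_{i_j,z_j},\qquad b_j=\frac2{j+1}.
$$
The weights $\omega_j=\frac{2j}{J(J+1)}$ sum to one. The routine returns
$$
\bar z=\sum_{j=1}^J\omega_jz_{j+1}\qquad\text{and}\qquad\hat m=\hat m_J=\sum_{j=1}^J\omega_j\cut_{i_j,z_j}.
$$
For the analysis, we also define the affine function $\bar m=\sum_j\omega_j\sum_i\bar p_i\cut_{i,z_j}$. It satisfies $\bar m\le\bar f$.

\begin{lemma}\label{lemma:avg}
The random affine function $\hat m-\bar m$ has mean zero and $\EE\norm{\nabla(\hat m-\bar m)}^2\le2/J$. Moreover,
$$
\EE\big[(m+\theta\bar f+\rho)(\bar z)-\val(m+\theta\hat m)\big]\le\frac{16\theta^2}{\lambda J}.
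$$
\end{lemma}

\begin{proof}
The function $\hat m-\bar m$ is a sum of martingale differences. The gradient of the $j$-th one has second moment at most $\omega_j^2$, and $\sum\omega_j^2\le\omega_J\le2/J$.

Put $v_j=\val(m+\theta\hat m_j)$. Evaluating at $z_{j+1}$ gives $v_j\ge(1-b_j)v_{j-1}+b_jt_j$, where $t_j=(m+\theta\cut_{i_j,z_j}+\rho)(z_{j+1})$. Since $b_1=1$, it follows that $v_J\ge\sum\omega_jt_j$. The Euclidean projection is nonexpansive, so $\norm{z_{j+1}-z_j}\le2\theta b_j/\lambda$. We have $\EE f_{i_j}(z_j)=\EE\bar f(z_j)$, and both the cut and $\bar f$ are $1$-Lipschitz. Therefore
$$
\EE t_j\ge\EE(m+\theta\bar f+\rho)(z_{j+1})-4\theta^2b_j/\lambda .
$$
Convexity and $\sum\omega_jb_j\le4/J$ finish the proof.
\end{proof}

The next lemma passes from a noisy affine function to a true minorant.

\begin{lemma}\label{lemma:noise}
Let $u$ minimize a function $V$ on $B$. Let $m$ and $m'$ be affine, with $m+\rho\le V$ on $B$. Then every $x\in B$ satisfies
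$$
V(x)-\val(m)\le2\big(V(x)-\val(m')\big)+2(m'-m)(u)+\tfrac2\lambda\norm{\nabla(m'-m)}^2 .
$$
\end{lemma}

\begin{proof}
Let $z$ minimize $m+\rho$ on $B$ and let $G$ be the left-hand side. Then $G\ge(m+\rho)(u)-\val(m)\ge\frac\lambda2\norm{u-z}^2$. Consequently,
$$
\val(m')-\val(m)\le(m'-m)(z)\le(m'-m)(u)+\tfrac1\lambda\norm{\nabla(m'-m)}^2+\tfrac\lambda4\norm{z-u}^2,
$$
and the last term is at most $G/2$. Add $V(x)-\val(m')$ to both sides and rearrange.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:routines}(a)]
Run ${\rm Avg}(0,1,J)$. For every $i$, draw $k_i=1+\lfloor J\bar p_i\rfloor$ independent indices $j$ from the distribution $\omega$, and let $\ell_i$ be the mean of the corresponding cuts $\cut_{i,z_j}$. This takes at most $n+2J$ evaluations in total.

Conditionally on the run, $\bar p^\top\ell$ has mean $\bar m$, and its gradient has variance at most $\sum\bar p_i^2/k_i\le1/J$. Hence $\hat m-\bar p^\top\ell$ has mean zero, and its gradient has second moment at most $3/J$. Apply Lemma \ref{lemma:noise} with $V=\bar f+\rho$, $m=\bar p^\top\ell$, $m'=\hat m$ and $x=\bar z$. Its left-hand side is at least $E_1$, and $u$ is not random. Lemma \ref{lemma:avg} gives $\EE E_1\le(32+6)/(\lambda J)\le\eta$.
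\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:routines}(b)]
We have $\tilde U=\bar f+\varphi+\rho$ with $\varphi(x)=h(\ell(x))-\bar p^\top\ell(x)$. Put $J'=\lceil aJ\rceil$ and $N=\lceil a^{-1}\log(152/\eta)\rceil$. We construct affine functions $m^k$ and points $x^k\in B$. The minimizer of $m^k+\rho$ on $B$ is denoted by $z^k$.

Start with $p^0=\pi(\ell(y))$, $m^0=(p^0)^\top\ell-\psi(p^0)$ and $x^0=z^0$. For $k=1,\dots,N$, set
$$
\begin{aligned}
w^k&=(1-a)x^{k-1}+az^{k-1},\qquad p^k=\pi(\ell(w^k)),\qquad\varphi^k=(p^k-\bar p)^\top\ell-\psi(p^k),\\
(\bar z^k,\hat m^k)&={\rm Avg}\big((1-a)m^{k-1}+a\varphi^k,\ a,\ J'\big),\\
x^k&=(1-a)x^{k-1}+a\bar z^k,\qquad m^k=(1-a)m^{k-1}+a(\varphi^k+\hat m^k).
\end{aligned}
$$
The weights $\mu_0=(1-a)^N$ and $\mu_k=a(1-a)^{N-k}$ sum to one. Return $x_+=x^N$ and $p_+=\sum_{k=0}^N\mu_kp^k$. This takes $N+1$ projections and $NJ'=O(\Lambda(J+1/a))$ evaluations.

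Define $G^k=\tilde U(x^k)-\val(m^k)$. The functions $h\circ\ell$ and $m^0$ are $1$-Lipschitz and agree at $y$. Thus $G^0=\bar p^\top e(z^0)+h(\ell(z^0))-m^0(z^0)\le4$. By \eqref{eq:smooth},
$$
\varphi^k(x)\le\varphi(x)\le\varphi^k(x)+\tfrac1{2\gamma}\norm{x-w^k}^2 .
$$
Since $x^k-w^k=a(\bar z^k-z^{k-1})$, convexity gives
$$
\tilde U(x^k)\le(1-a)\tilde U(x^{k-1})+a(\bar f+\varphi^k+\rho)(\bar z^k)+\tfrac{a^2}{2\gamma}\norm{\bar z^k-z^{k-1}}^2 .
$$
We have $a^2\le(1-a)\lambda\gamma$. By strong convexity, the last term is therefore at most $(1-a)\big[(m^{k-1}+\rho)(\bar z^k)-\val(m^{k-1})\big]$. Hence
$$
\tilde U(x^k)\le(1-a)G^{k-1}+\big((1-a)m^{k-1}+a\varphi^k+a\bar f+\rho\big)(\bar z^k).
$$
Lemma \ref{lemma:avg} now yields $\EE G^k\le(1-a)\EE G^{k-1}+16a^2/(\lambda J')$, and so
$$
\EE G^N\le\frac\eta{38}+\frac{16}{\lambda J}.
$$

It remains to remove the noise from $m^N$. Let $\bar m^k$ be the function $\bar m$ of the $k$-th run, and put $m=\mu_0m^0+\sum_{k\ge1}\mu_k(\varphi^k+\bar m^k)$. We have $m^0+\rho\le\tilde S(\cdot,p^0)$ and $\varphi^k+\bar m^k+\rho\le\tilde S(\cdot,p^k)$. Concavity in $p$ gives $m+\rho\le\tilde S(\cdot,p_+)\le\tilde U$. In particular, $E_2\le\tilde U(x^N)-\val(m)$.

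The difference $m^N-m=\sum_{k\ge1}\mu_k(\hat m^k-\bar m^k)$ is a sum of martingale differences. It has mean zero, and its gradient has second moment at most $\sum_{k\ge1}2\mu_k^2/J'\le2a/J'\le2/J$. Lemma \ref{lemma:noise} with $V=\tilde U$ and $m'=m^N$ gives
$$
\EE E_2\le\frac{2\eta}{38}+\frac{32+4}{\lambda J}\le\eta .\qedhere
$$
\end{proof}

\subsection{Acceleration for Theorem \ref{thm:main}}

In Algorithm \ref{alg:outer} we have $B\subset X$ and $\diam B\le2\tau^{3/2}=\gamma/16$. By \eqref{eq:small}, Proposition \ref{prop:local} applies with $\kappa=2$. Let $x^*$ minimize $\Phi$ on $X$ and define
$$
G=\Phi(w)-\Phi(x^*),\qquad\Psi=G+A\norm{z-x^*}^2 .
$$
We first analyse one iteration, conditionally on $w$ and $z$. Primes denote the values after it.

\paragraph{The exact step.}
The local objective is $U(x(u))=\Phi(x(u))+A\norm{u-z}^2$. Let $x(\hat u)$ be its minimizer on $B$. The constraint $\norm{u-z}^2\le\tau$ is strict at $u=z$, so it has a Lagrange multiplier. Thus there is $\hat A\ge A$ such that $\hat u$ minimizes $\Phi(x(u))+\hat A\norm{u-z}^2$ over $X$, and $\hat A=A$ unless $\norm{\hat u-z}^2=\tau$. Comparing with $u=x^*$, strong convexity gives
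$$
\Phi(x(\hat u))+\hat A\norm{\hat u-z}^2+\hat A\norm{\hat u-x^*}^2\le\Phi(w)-\tau G+\hat A\norm{z-x^*}^2 .
$$
Multiplying by $\nu=A/\hat A\in(0,1]$, we obtain
\begin{equation}\label{eq:exact}
\begin{aligned}
\nu\big(\Phi(x(\hat u))-\Phi(w)\big)+A\norm{\hat u-x^*}^2-A\norm{z-x^*}^2&\le-\nu\tau G-A\norm{\hat u-z}^2\\
&\le-\tau\min\{G,A\}.
\end{aligned}
\end{equation}

\paragraph{The errors.}
By Proposition \ref{prop:local}, a run of ${\rm Sol}(j)$ has expected error in $U$ at most $2^{-j}\zeta\tau A$. Strong convexity then gives $\EE\norm{{\rm Sol}(j)-\hat u}^2\le2^{-j}\zeta\tau$. Both $u_0$ and $\hat u$ lie within distance $\sqrt\tau$ of $z$, so
$$
\EE\Phi(x(u_0))-\Phi(x(\hat u))\le\zeta\tau A+2A\sqrt\tau\,\EE\norm{u_0-\hat u}\le(\zeta+2\sqrt\zeta)\tau A .
$$
The mean of $\tilde u$ telescopes to $\EE\,{\rm Sol}(M)$. Since $2^{-M}\le\tau$, we get $\norm{\EE\tilde u-\hat u}\le\sqrt\zeta\,\tau$. The summands of $\tilde u$ are independent, so its variance is at most
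$$
\zeta\tau+\sum_{j=1}^M2^j\,\EE\norm{{\rm Sol}(j)-{\rm Sol}(j-1)}^2\le(6M+1)\zeta\tau .
$$
As $\norm{\hat u-x^*}\le1$, it follows that
$$
\EE\norm{z'-x^*}^2\le\norm{\hat u-x^*}^2+3\sqrt\zeta\,\tau+(6M+1)\zeta\tau .
$$
Finally, $\Phi(w')\le(1-\nu)\Phi(w)+\nu\Phi(x(u_0))$. Combining these estimates with \eqref{eq:exact} and with $5\sqrt\zeta+(6M+2)\zeta\le\frac12$ gives
\begin{equation}\label{eq:drift}
\EE\Psi'\le\Psi-\tau\min\{G,A\}+\tfrac12\tau A .
\end{equation}

\paragraph{Correctness.}
Suppose that the loop for a given $A$ starts with $G\le2A$. Then it starts with $\Psi\le3A$. As long as $G>A$, the nonnegative quantity $\Psi$ decreases in expectation by at least $\tau A/2$ per iteration, due to \eqref{eq:drift}. The expected number of iterations performed before $G\le A$ first holds is therefore at most $6/\tau$. The quantity $G$ never increases. By Markov's inequality, the loop ends with $G\le A$ except with probability at most $1/(3K)$.

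Initially $G\le1$. With probability at least $\frac23$, the output thus has $G\le2^{-K}\le\delta/2$. In this case $F(w)\le\min_XF+\delta$.

\paragraph{Cost.}
Put $T=(R/\delta)^{2/3}$, so that $1/\tau=16T$. There are $\Ot(T)$ iterations, and $A\ge\delta/4$ in all of them. A run of ${\rm Sol}(j)$ has
$$
J=\Ot\big(1+2^j\tau\delta^{-2}\big),\qquad\frac1a=O\Big(1+\frac{\tau}{\sqrt{A\gamma}}\Big)=O\Big(1+\frac{\tau\sqrt R}\delta\Big).
$$
The expected number of such runs per iteration is $O(2^{-j})$. The update of $w$ takes $O(n)$ evaluations and $O(1)$ projections. In total, we use $\Ot(T+\sqrt R/\delta)$ projections and $\Ot(nT+\delta^{-2}+\sqrt R/\delta)$ evaluations. Since $\sqrt R/\delta=T^{3/4}(\delta^{-2})^{1/4}\le T+\delta^{-2}$, Theorem \ref{thm:main} follows.\qed

\subsection{Proofs of Theorem \ref{thm:ratio}(a) and Corollary \ref{cor}(a)}

\begin{proof}[Proof of Theorem \ref{thm:ratio}(a)]
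Assumption (A4) holds because $p_i\le\kappa q_i$, and \eqref{eq:cond} holds with $B=X$. Run Algorithm \ref{alg:local} once with $y=x_0$, $\lambda=\delta/2$ and $\eta=\delta/(120\kappa^2)$. By Markov's inequality, $U(x)-\min U\le\delta/4$ with probability at least $\frac23$. Since $0\le\rho\le\delta/4$ and $F-\delta/2\le\Phi\le F$, this implies $F(x)\le\min F+\delta$. The counts follow from Proposition \ref{prop:local} with $J=O(\kappa^2\delta^{-2})$ and $1/a=O(\sqrt{\log\kappa}/\delta)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}(a)]
Each of the six distances dominates $H(p,\hat q)$. Put $q_i=(1-\varepsilon)\hat q_i+\varepsilon/n$. Then $H(\hat q,q)\le\norm{\hat q-q}_1\le2\varepsilon$, and so $H(p,q)\le6\varepsilon$ on the ball. We use the inequality
$$
\KL(p,q)\le\Big(2+\log\max_i\frac{p_i}{q_i}\Big)H(p,q)
$$
of Birg\'e and Massart \cite{BM}. It shows that Theorem \ref{thm:main} applies with $R=\delta+6\varepsilon(2+\log(n/\varepsilon))$.
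\end{proof}

\section{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In a sufficiently high dimension, randomized methods need $\Omega(\delta^{-2})$ first-order queries to minimize one convex $1$-Lipschitz function on a ball of diameter $1$ to a small accuracy $\delta$ \cite{NY,WS}. Taking $f_1=\dots=f_n$ gives the second term for every $\Pcal$. For the first term we adapt the chain from \cite{CJJS}.

\emph{The instance.} Let $X$ be centred at the origin. Put
$$
T=\big\lfloor(\beta/(16\delta))^{2/3}\big\rfloor\ge1,\qquad\theta=\frac1{2\sqrt T},\qquad s=\frac\theta{4T}.
$$
Draw a uniformly random orthonormal system $u_1,\dots,u_T$. Independently, draw $i_1,\dots,i_T$ uniformly and independently from the $m$ given indices. With $y_0=\theta$ and $y_t=u_t^\top x$, define
$$
b_t(x)=\tfrac12(y_{t-1}-y_t-s),\qquad f_i(x)=\max\big(\{0\}\cup\{b_t(x)\mid i_t=i\}\big).
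$$
The oracle returns the zero subgradient if $f_i(x)=0$, and otherwise the gradient of the first maximal $b_t$. All losses vanish at $\theta\sum u_t\in X$, so $\min F=0$. If $|y_T|\le s/4$, then $\sum_t(y_{t-1}-y_t)\ge3Ts$, and so $b_t(x)\ge s$ for some $t$. In that case
\begin{equation}\label{eq:fail}
F(x)\ge\beta s=\frac{\beta}{8T^{3/2}}\ge2\delta .
\end{equation}

\emph{A simulated oracle.} Stop the method after $Q=\lfloor mT/80\rfloor$ queries, with an arbitrary output if it has not finished. The simulated oracle keeps a counter $k$, initially $0$. On a query $(i,x)$, it increases $k$ by one if $k<T$ and $i=i_{k+1}$. Then it answers as if only $b_1,\dots,b_k$ were present.

Let $\mathcal E$ be the event that in the simulated run, every query point and the output satisfy $|u_t^\top x|\le s/4$ for all $t>k$, where $k$ is the counter when $x$ is chosen. On $\mathcal E$, every query has $b_t(x)<0$ for $t\ge k+2$. The function $b_{k+1}$ is either absent from $f_i$ or included in the answer. Hence the simulated and the true runs coincide on $\mathcal E$.

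Condition on the random bits of the method, on all indices and on $u_1,\dots,u_k$. This determines the simulated run for as long as the counter is at most $k$. Each $u_t$ with $t>k$ is uniform on the unit sphere of a subspace of dimension $d-k$, so $\EE(u_t^\top x)^2\le1/(d-T)$. Markov's inequality and a union bound show that $\mathcal E$ has probability at least $\frac{19}{20}$ when $d$ is large.

\emph{The counter is slow.} Fix $k<T$ and everything except $i_{k+1}$. Until the counter exceeds $k$, the simulated answers do not depend on $i_{k+1}$. The counter therefore reaches $k$ and leaves it within $m/40$ further queries with probability at most $\frac1{40}$. If it reaches $T$ within $Q$ queries, this happens for at least $T/2$ values of $k$. By Markov's inequality, that has probability at most $\frac1{20}$.

Suppose that the method makes at most $mT/800$ queries in expectation on every instance. Then it exceeds $Q$ queries with probability at most $\frac1{10}$. Outside the three exceptional events, its output satisfies $|y_T|\le s/4$ and thus \eqref{eq:fail}. It succeeds with probability at most $\frac15$, which is a contradiction.
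\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}(b)]
Let $p$ be the mixture of $\hat q$ with weight $1-t$ and of the point mass at $i$ with weight $t$. Then $p_i\ge t$ and $\norm{p-\hat q}_1\le2t$. The $l_1$ norm dominates the other two norms, the Hellinger distance and the Wasserstein distance. Since $p\ge(1-t)\hat q$, the Burg entropy is at most $-\log(1-t)$ and the $\chi^2$-distance is at most $t/(1-t)$. For $t=\varepsilon/2\le\frac12$, all these bounds are at most $\varepsilon$. Finally, convexity gives $\KL(p,\hat q)\le t\log(1/\hat q_i)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ratio}(b)]
Let $n=2N$. By the Gilbert--Varshamov bound \cite{MS}, there is a binary linear code of length $N$, dimension at least $9N/10$ and minimum distance greater than $c_0N$, where $c_0>0$ is absolute. Write its dual code as $\mathcal C\subset\{\pm1\}^N$. Then $|\mathcal C|\le2^{N/10}$, and any $\lfloor c_0N\rfloor$ coordinates of a uniform element of $\mathcal C$ are independent and uniform.

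Index the scenarios by $(j,\pm)$. Let $\Pcal$ be the convex hull of the distributions $p_{j,\pm}=(1\pm\sigma_j/3)/n$ with $\sigma\in\mathcal C$. All likelihood ratios in $\Pcal$ are at most $2$. For $s\in\{\pm1\}^N$, take $X=[0,1]$ and $f_{j,\pm}(x)=\frac x2(\pm s_j-\frac14)$. Then
$$
F(x)=\frac x2\Big(\frac1{3N}\max_{\sigma\in\mathcal C}\sigma^\top s-\frac14\Big).
$$
If $s\in\mathcal C$, the slope of $F$ is $\frac1{24}$, and every $\delta$-solution lies below $\frac12$. If $s$ is uniform on $\{\pm1\}^N$, Hoeffding's inequality gives $\max_\sigma\sigma^\top s\le N/2$ except with probability at most $2^{N/10}e^{-N/8}=o(1)$. Then the slope is at most $-\frac1{24}$, and every $\delta$-solution lies above $\frac12$.

An evaluation reveals one coordinate of $s$. Consider the event that the method makes at most $c_0N$ evaluations and returns $x<\frac12$. It has the same probability for $s$ uniform on $\mathcal C$ and for $s$ uniform on $\{\pm1\}^N$. If the method makes at most $c_0N/10$ evaluations in expectation, this probability is at least $\frac23-\frac1{10}$ in the first case. In the second case it is at most $\frac13+o(1)$. This is a contradiction for large $N$.
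\end{proof}

\end{document}
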